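# The Cost of Heterogeneous Weights in Detecting Infections on a Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—A snapshot of reporting nodes must be attributed either to an epidemic on a weighted network or to random sickness. The existing guarantee for this problem assumes that the ratio $W$ of the largest edge weight to the smallest is bounded. We determine the cost of removing this assumption on the $n$-node square grid. The weights are known, the source is uniform, there are no false positives, and the infected fraction is bounded away from 0 and 1. The level of random sickness is either unknown or matched to the size of the outbreak. For $W$ up to a small power of $n$, the worst-case number of reports needed is of order**
$$1+\min\Big\{\frac{W}{\log n},\ \sqrt{W\log W}\Big\}.$$
**A polynomial-time density test attains this order. For the matching lower bound, we construct weights under which the epidemic fills small cells, covering nearly the whole grid, one at a time in uniformly random order.**

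## I. Introduction

An operator sees which nodes of a network report being sick, and must decide whether the sickness travels along edges or strikes nodes independently. Milling, Caramanis, Mannor and Shakkottai [1] studied this question for heterogeneous networks, where each edge has its own mean transmission time, or weight. Their Ball Density Algorithm looks for a ball inside the infected set, and they ask for $\log^2 n$ reports.

Their analysis keeps all weights between two constants. In their grid simulations, however, the error changes little as the weights move apart. This suggests asking whether the assumption is needed at all. We answer this question for large infections on the square grid, with bounds that match up to constants.

### A. Related Work

Detection with uniform weights is treated in [2], whose general guarantee uses order $\log n$ reports, and under heavy noise in [3]. Khim and Loh analyze permutation tests for infections of a given size [4] and likelihood methods for weighted graphs [5]. Minimax bounds for detecting a cluster in noise appear in [6]. To our knowledge, no earlier work determines how the number of reports depends on the weight ratio, or gives a lower bound in terms of that ratio.

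We borrow several ideas. Balls in planar graphs have bounded VC-dimension [7], [8]. Lemma 2 adapts an argument of Bousquet et al. [9], which uses sampling in the manner of Clarkson and Shor [10]. The first half of Lemma 3 is a discrete relative of the mean porosity estimates of Koskela and Rohde [11].

Our example uses H-trees, which are standard in clock distribution [12]. It also uses a variant of the diamond lattice, whose reduced fluctuations were studied by Derrida and Griffiths [13]. The scaling argument in Theorem 2 is in the spirit of [14].

### B. Main Contributions and Discussion

For weights in $[1,W]$, put
$$\Phi=\Phi(n,W)=1+\min\{W/\log n,\ \sqrt{W\log W}\}.$$
Theorem 1 shows that $O(\Phi)$ reports suffice for every choice of known weights, if $W\le n^{1/20}$ and the infected fraction is bounded away from 0 and 1. Theorem 3 shows that $o(\Phi)$ reports do not suffice for any test, if $W\le n^{c_0}$ for a small constant $c_0>0$. In this range there are three regimes.

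| Weight ratio | Order of the number of reports |
|---|---|
| $W\lesssim\log n$ | $1$ |
| $\log n\lesssim W\lesssim\log^2 n\,\log\log n$ | $W/\log n$ |
| $\log^2 n\,\log\log n\lesssim W\le n^{c_0}$ | $\sqrt{W\log W}$ |

In this setting, then, bounded weights can be relaxed to $W=O(\log n)$ at no cost. A budget of $\log^2 n$ reports lasts until $W$ is of order $\log^4 n/\log\log n$, and no further.

The two terms have geometric meanings. An epidemic is hard to detect only if most nodes are at nearly the same passage time from the source. Planarity then forces the routes through a hub. The routes from the hub infect their surroundings early, and this exposes a fraction $1/W$ of the grid at each of $\log n$ scales.

If there are $B$ separate main routes, they expose a further fraction $B/W$. The region served by the source's own route is also infected early, and it can be found with $B\log B$ reports. Balancing $W/B$ against $B\log B$ gives $\sqrt{W\log W}$.

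The lower bound concerns where the reports are. It holds when the random sickness matches the size of the outbreak, or when its level is unknown. It does not cover an operator who knows the observation time and both rates exactly, and who tests whether the total count is typical. Also, unlike [1], we treat only the grid, and our algorithm uses the whole graph.

## II. Model and Algorithm

### A. The Infection Process

The network is the $L\times L$ grid, with node set $V$ and $n=L^2$. Each edge $e$ has a known weight $w_e\in[1,W]$, where $W\ge2$. Crossing $e$ takes time $w_e\eta_e$, where the *clocks* $\eta_e$ are independent exponentials of mean 1. Let $T(u,v)$ be the least time of a path from $u$ to $v$.

An *epidemic* has a uniformly random source $s$. Its infected set at time $t$ is $S=\{v:T(s,v)\le t\}$. In a *random sickness of level $p$*, each node is infected independently with probability $p$.

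### B. The Reporting Process

Each infected node reports independently with probability $q$, and healthy nodes do not report. The operator sees the set $S_{\rm rep}$ of reporting nodes.

### C. Preliminaries

We write $|x|$ for the $\ell^1$ norm and $\|x\|$ for the $\ell^\infty$ norm. Positive constants $c,C$ may change from line to line, and $n$ is large. "With high probability" means with probability tending to 1. Let $\rho=\lceil\log^2 n\rceil$.

**Lemma 1:** With high probability, the clocks on every self-avoiding path with $r$ edges sum to at most $10(r+\rho)$, and to at least $r/20$ if $r\ge\rho$.

*Proof:* There are at most $4n3^{r-1}$ such paths. For one path, the two failure probabilities are at most $2^re^{-5(r+\rho)}$ and $(e/20)^r$. Take a union bound. ∎

We call such clocks *regular*. They satisfy
$$(|u-v|-\rho)/20\le T(u,v)\le10W(|u-v|+\rho).\tag{1}$$

We use two published results.

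**Fact 1** (see [15]): If $F$ is a function of independent standard exponentials with Euclidean Lipschitz constant $\lambda$, then $P(|F-EF|\ge x\lambda)\le Ce^{-cx}$, with absolute constants.

**Fact 2:** The balls of a planar graph have VC-dimension at most 4 [8, Theorem 4]. This extends to positive edge lengths by rational approximation and subdivision. The sampling theorem of [16], as stated in [17, Theorem 2.11], then gives the following for $\delta\le1/2$. Draw at least $C_\epsilon\delta^{-1}\log\delta^{-1}$ independent uniform nodes. With probability at least $1-\epsilon/2$, every ball or ball complement of measure at least $\delta/2$ has empirical measure within a factor $1\pm\epsilon/4$ of its measure.

### D. Algorithm

The algorithm first simulates its own clocks. This gives a metric $d$ that is an independent copy of $T$. Write $\mathrm{Ball}(z,r)=\{v:d(z,v)\le r\}$ and $\mu(A)=|A|/n$. Set $\Delta=L^{0.7}$.

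Fix $\epsilon\in(0,1/4)$. Take $\delta=\epsilon/4$ if $W/\log n\le\sqrt{W\log W}$, and $\delta=\min\{\epsilon/4,\sqrt{(\log W)/W}\}$ otherwise.

**Definition 1:** A node $u$ is *flat* if there is a number $t_u$ such that $|d(u,v)-t_u|\le\Delta$ for all but at most $\delta n$ nodes $v$.

Fix one such $t_u$ for each flat node. If the simulated clocks are regular, then (1) gives $t_u\ge L/100$.

**Algorithm 1** Simulated Ball Density Algorithm

*Input:* the weights and $S_{\rm rep}$. *Parameters:* $\epsilon$ and a sample size $M$.

1. Let $U$ be the set of flat nodes.
2. While $|U|\ge\epsilon n$:
   - Choose $z\in V$ to maximize the size of $U_z=\{u\in U:d(u,z)\le t_u/2+\Delta\}$.
   - Let $t_*$ be a median of the values $t_u$, $u\in U_z$.
   - Record the *core* $\mathrm{Ball}(z,t_*/2-4\Delta)$.
   - Delete from $U$ every $u\in U_z$ with $t_u\ge t_*$.
3. Take as *candidates* all cores, and all balls and ball complements of measure at least $\delta/2$.
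4. If $|S_{\rm rep}|<M$, return Random Sickness. Otherwise choose $M$ reports at random, and let $\hat\mu$ be their empirical measure.
5. Return Epidemic if some candidate $A$ has $|\hat\mu(A)-\mu(A)|\ge\epsilon\mu(A)/2$. Otherwise return Random Sickness.

The algorithm runs in polynomial time and does not use $p$, $q$ or $t$.

## III. Detection for Arbitrary Weights

In this section $W\le n^{1/20}=L^{0.1}$, and constants may depend on $\epsilon$. The next two lemmas assume that the simulated clocks are regular. They show that the cores are few and large.

**Lemma 2:** In every round, $|U_z|\ge|U|/48$. Hence there are at most $96/\epsilon$ cores.

*Proof:* Put $R_u=t_u/2+\Delta$. Call $u,v\in U$ a good pair if $d(u,v)$ is within $\Delta$ of both $t_u$ and $t_v$. At most $2\delta n|U|\le|U|^2/2$ ordered pairs fail, so there are at least $|U|^2/4$ unordered good pairs.

A good pair has $R_u+R_v\ge d(u,v)+\Delta$ and $|R_u-R_v|<d(u,v)$. Every edge takes time less than $\Delta$. So some node $z_{uv}$ on a shortest $u$–$v$ path lies in both $\mathrm{Ball}(u,R_u)$ and $\mathrm{Ball}(v,R_v)$.

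Let $\nu=\max_z|U_z|$, and keep each $u\in U$ independently with probability $1/(2\nu)$. Assign each node $x$ to the kept $u$ that minimizes $f_u(x)=d(u,x)-R_u$, breaking ties in a fixed order. If $x$ is assigned to $u$, so is every node on a shortest $u$–$x$ path. The classes are therefore connected. By planarity, the number of adjacent pairs of classes is at most three times the number of kept nodes.

Consider a good pair. With probability at least $1/(8\nu^2)$, both nodes are kept and no other kept ball contains $z_{uv}$. Suppose this happens and a node between $u$ and $z_{uv}$ is assigned to $u'$. Then $f_{u'}(z_{uv})\le f_u(z_{uv})\le0$, so $u'\in\{u,v\}$. The same holds between $v$ and $z_{uv}$. Since $|R_u-R_v|<d(u,v)$, each of $u,v$ is assigned to itself. Their classes are thus adjacent.

Taking expectations gives $|U|^2/(32\nu^2)\le3|U|/(2\nu)$, so $\nu\ge|U|/48$. Each round therefore deletes at least $\epsilon n/96$ nodes. ∎

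**Lemma 3:** Every core $A$ satisfies
$$\mu(A)\ge\frac{c}{1+W/\log n}\qquad\text{and}\qquad\mu(A)\ge\frac{c}{\delta W}.$$
In particular, $\mu(A)\ge c/\Phi$.

*Proof:* Put $R=t_*/2+\Delta$ and $a(x)=R-d(z,x)$, so that $A=\{x:a(x)\ge5\Delta\}$. The set $U^-=\{u\in U_z:t_u\le t_*\}$ lies in $\mathrm{Ball}(z,R)$ and has at least $\epsilon n/96$ nodes.

Both estimates use the following observation. For a node $v$ and an integer $r<L/2$, any side of the square $\{x:\|x-v\|=r\}$ that meets the grid meets it in an interval of length at least $r$.

*First estimate.* Let $v\in\mathrm{Ball}(z,R)\setminus A$. By (1), $\|v-z\|\ge cL^{0.9}$. For each integer $r\in[L^{0.75},L^{0.85}]$, a shortest $z$–$v$ path therefore contains a node $y$ with $\|y-v\|=r$. By (1),
$$a(y)=a(v)+d(y,v)\in[r/25,\ 25Wr].$$
At least $a(y)/(40W)$ nodes $x$ of the same square have $|x-y|\le a(y)/(40W)$. Each of them satisfies $|a(x)-a(y)|\le a(y)/2$. Hence $x\in A$ and $r\le50a(x)$.

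Let $v$ send mass $1/(a(x)\|x-v\|)$ to each $x\in A$ with $\|x-v\|\le50a(x)$. It sends at least $\sum_r1/(60Wr)\ge c(\log n)/W$ in total. Each $x$ receives at most
$$\sum_{r\le50a(x)}\frac{8r}{a(x)r}\le400.$$
So $|\mathrm{Ball}(z,R)\setminus A|\le C(W/\log n)|A|$, which gives the first estimate.

*Second estimate.* Choose a small constant $\kappa$ so that at least $\epsilon n/192$ nodes $u\in U^-$ have $\|u-z\|>3\kappa L$. Fix an integer $r\in[\kappa L,2\kappa L]$. For each such $u$, choose $y_u$ on a shortest $z$–$u$ path with $\|y_u-z\|=r$. Both $d(z,y_u)$ and $d(y_u,u)$ are at least $\kappa L/25$.

Cut the sides of this square, within the grid, into intervals of between $\ell$ and $2\ell$ nodes, where $\ell=\lfloor\kappa L/(1000W)\rfloor$. Each interval has $d$-diameter at most $\kappa L/40$. Since $a(y_u)\ge\kappa L/25$, an interval that contains some $y_u$ lies in $A$.

If $y_u$ and $y_v$ share an interval and $t_v\le t_u$, then
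$$d(u,v)\le t_u+2\Delta-2\kappa L/25+\kappa L/40<t_u-\Delta.$$
Apply flatness to the node with the largest $t_u$ among those using the interval. It follows that at most $\delta n$ nodes use it. So at least $\epsilon/(192\delta)$ intervals lie in $A$. Summing over $r$ gives $|A|\ge cL\ell/\delta\ge cn/(\delta W)$. ∎

**Theorem 1:** Fix $\epsilon\in(0,1/4)$. There is a constant $C_\epsilon$ such that the following holds for large $n$, for $2\le W\le n^{1/20}$, and for all weights in $[1,W]$ on the grid. Run Algorithm 1 with $M=\lceil C_\epsilon\Phi\rceil$.

(a) Under a random sickness of any level, it returns Epidemic with probability at most $2\epsilon$.

(b) Under an epidemic observed at any time, which may depend on the source and the clocks,
$$P\big(\epsilon n\le|S|\le(1-\epsilon)n,\ \ |S_{\rm rep}|\ge M,\ \text{ output is Random Sickness}\big)\le2\epsilon.$$

*Proof:* The chosen reports form a uniform $M$-subset of $V$ in (a), and of $S$ in (b). Since $M^2/n\to0$, we may treat them as independent samples. Our choice of $\delta$ gives $\delta^{-1}\log\delta^{-1}\le C\Phi$, and every candidate has measure at least $c/\Phi$. Part (a) follows from Fact 2, together with Chebyshev's inequality for the boundedly many cores.

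For (b), note that under regular clocks every shortest path has at most $500WL$ edges. The least time over self-avoiding paths of at most that many edges has Lipschitz constant at most $W\sqrt{500WL}\le CL^{0.65}$. By Fact 1, with high probability $|T-d|\le\Delta$ for all pairs of nodes. Then
$$\mathrm{Ball}(s,t-\Delta)\subseteq S\subseteq\mathrm{Ball}(s,t+\Delta).$$

If $s$ is not flat, then either the inner ball or the complement of the outer ball has measure at least $\delta/2$. It is therefore a candidate.

If $s$ is flat, then $|S|>\delta n$ forces $t\ge t_s-2\Delta$. If $s$ was deleted in some round, the core of that round lies in $\mathrm{Ball}(s,t_s-3\Delta)\subseteq S$. The source is flat and undeleted with probability less than $\epsilon$.

In all other cases, some candidate $A$ is disjoint from $S$ or contained in $S$. If it is disjoint, then $\hat\mu(A)=0$. If it is contained, then $\hat\mu(A)$ has mean at least $\mu(A)/(1-\epsilon)$. For large $C_\epsilon$, Chebyshev's inequality gives $\hat\mu(A)\ge(1+\epsilon/2)\mu(A)$ with probability at least $1-\epsilon/2$. ∎

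## IV. Weights That Hide an Epidemic

From now on $W/\log n\to\infty$ and $W\le n^{c_0}$, where $c_0$ is fixed in Section IV-B. We place a fast network in a background of weight $W$. The network has the same mean delay to almost every node. We suppress the fluctuations of this delay everywhere except on one arm for each cell, and those arms then decide the order of infection.

### A. The Skeleton

The skeleton is a tree made of axis-parallel *arms*. Let $K$ be a large constant, and set
$$\alpha=K/W,\qquad D=\lceil(W/\log W)^{1/4}\rceil,\qquad B=D^2,\qquad g_0=\lceil L^{1/4}\rceil.$$
Choose $g\in[\alpha L,2\alpha L)$ so that $g/g_0$ is a power of 2. Put $H=\lfloor(L-6Bg)/D\rfloor$. Note that $B\to\infty$ and $\alpha B\to0$. Shift coordinates so that the grid is $[-g,L-1-g]^2$.

*Districts.* For $0\le a,b<D$, district $i=(D-1-b)D+a+1$ is the square with half-side $r_0=\lfloor H/2\rfloor-(D+1)g$ and center
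$$\big(5Bg+aH+\lfloor H/2\rfloor,\ \ 5Bg+bH+\lfloor H/2\rfloor\big).$$

*Wires.* Wire $i$ starts with its *fan*. This is the image of the staircase
$$(g_0,0),\ (g_0,2g_0),\ (2g_0,2g_0),\ (2g_0,4g_0),\ \dots,\ (g,g)$$
under the map $\xi\mapsto((B+i)\xi_1,(2B-i)\xi_2)$. A vertical *riser* then climbs to height $5Bg+bH+(D-a)g$. The wire next runs right until it is below the center of district $i$, and an *entry arm* climbs to that center. The feet of consecutive wires are joined by *base arms* of length $g_0$.

*H-trees.* The districts are the squares of level 0. Put
$$r_{j+1}=\lfloor(1-\alpha)r_j/2\rfloor,\qquad\ell_j=r_j-r_{j+1}.$$
A square of level $j$ with center $z$ has two horizontal arms, from $z$ to $z\pm(\ell_j,0)$. Four vertical arms continue to the points $z+(\pm\ell_j,\pm\ell_j)$. These points are the centers of its four children, which have half-side $r_{j+1}$. The children lie inside the parent, at distance at least $\alpha r_j$ from both of its axes. We stop at the first level with $r_j\le L^{1/4}$, and call its squares *leaves*.

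Every arm has weight 1, except that a riser of length $\ell$ has a weight in $[1,200L/\ell]$, chosen later. Risers have length at least $3Bg$, so the largest arm weight $w_{\max}$ is $o(W)$. The *cost* of a path is the sum of its edge weights.

**Lemma 4:** Suppose two arms have no common endpoint. Let $\Lambda$ be the cost of the skeleton path that begins with one and ends with the other, both included. Then the arms are at distance at least $c\alpha\Lambda$, where $c$ does not depend on $K$.

*Proof:* We always have $\Lambda=O(L)$, so a distance of $g/2$ is enough.

Take points $x,y$ on the fans or risers of wires $i<i'$. Let $\xi,\zeta$ be their preimages on the staircase, extended upward from $(g,g)$. If $\zeta_1\ge\xi_1$, then $y_1-x_1\ge\zeta_1$. Otherwise $\xi_2\ge\max(\zeta_2,\xi_1)$, and so $x_2-y_2\ge\xi_1$. In both cases $|x-y|\ge\max(\xi_1,\zeta_1)$.

This bound equals $g$ if either point is on a riser. For two fan arms, $\Lambda=O(B\max(\xi_1,\zeta_1))$, so the distance is at least $c\Lambda/B\ge c\alpha\Lambda$. The bound $c\Lambda/B$ also holds within one fan, which is monotone with geometrically growing arms. It holds as well between a base arm and any base or fan arm.

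As $i$ increases, the risers move right by $g$ and their tops move down by at least $g$. Within a row of districts, the higher wire turns upward first. The horizontal runs stay at distance at least $g$ from all districts. So every remaining pair is at distance at least $g/2$, unless both arms belong to one district, counting its entry arm.

For two H-tree arms, take the smallest square whose subtree contains both, and let $j$ be its level. Then $\Lambda\le4r_j$. Two disjoint arms of the square itself are at least $\ell_j$ apart. A child is at distance at least $\alpha r_j$ from the other children, and from every arm of the square except the one leading to it. That arm lies on the child's vertical axis. All arms in the child's subtree, except the two that touch it, are at least $\alpha r_{j+1}\ge\alpha r_j/3$ from this axis. The same argument covers an entry arm, for which $\Lambda\le5r_0$. ∎

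### B. Braids

Let $h=\lceil L^{0.8}\rceil$, and call a straight piece of length $h$ a *step*. Let $k\ge3^{10}$ be a large absolute constant, fixed in Lemma 6.

The graph $Q_0$ is one step to the right. The graph $Q_{i+1}$ is the union of all routes of the following form:

1. Take $3^i$ steps right, $3^i$ steps all up or all down, and $3^i$ steps right.
2. Cross $k$ successive copies of $Q_i$.
3. Take $3^i$ steps right, $3^i$ steps back to the starting height, and $3^i$ steps right.

The half-height of $Q_i$ is $(3^i-1)/2$ steps, so the two lanes of $Q_{i+1}$ are disjoint. The width $A_i$ of $Q_i$, measured in steps, satisfies $k^i\le A_i\le(k+4)^i$. The graph has at most $3^iA_i$ steps in all.

Let $J$ be the largest index with $A_J\le L^{0.1}$. Then $3^J\le L^{0.01}$, and $J$ is of order $\log L$. Fix $\beta\in(0,10^{-4})$ such that $0.81^J\le L^{-200\beta}$ for large $L$. Set $c_0=\beta/4$, so that $W\le L^{\beta/2}$.

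Let $j_*=\lfloor\beta\log_2L\rfloor$. A *cell* is the union of the leaves inside one square of level $j_*$. Its *gate* is the vertical arm that ends at the center of that square. There are $N=B4^{j_*}$ cells of equal size, and $L^{2\beta}\le N\le L^{3\beta}$. The gates have a common length, which is at least $3^{-j_*}r_0\ge L^{1-2\beta}$.

Let $V_0$ be the set of nodes in no cell. The districts miss a fraction $O(Bg/L)$ of the grid, and each of the $O(\log n)$ levels loses a fraction $O(\alpha)$. Thus
$$|V_0|\le Cn(B+\log n)/W.\tag{2}$$

We now *braid* every arm of length at least $L^{1-20\beta}$, except the gates. That is, we replace its middle by a chain of copies of $Q_J$, leaving a straight piece of length between $L^{0.9}$ and $4L^{0.9}$ at each end. These pieces are cut into steps, with one exceptional step of length in $[h,2h)$. Arms of equal length get the same layout. A braid stays within distance $2L^{0.81}$ of its arm.

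Call the resulting network $\Gamma$. **Its edges take the weight of their arm, and all other edges of the grid have weight $W$.**

All routes through a braid have the same length. Let $\varphi(x)$ be the distance from one end to $x$ along a route. We claim that
$$|\varphi(x)-\varphi(y)|\le2|x-y|.\tag{3}$$
Take the braid horizontal, with its axis at height 0. All routes make their vertical runs at the same abscissas. A run of $3^i$ steps has a zone extending $3^i$ steps to either side, and these zones have disjoint interiors. If $x$ and $y$ share no zone, each run between them can be charged to a half-zone between them. If they share a zone, progress along its run is, up to a sign and a constant, the distance from the height to $3^{i+1}h\mathbb Z$. Both cases give (3).

**Lemma 5:** If $K$ is large enough, any $x,y\in\Gamma$ satisfy one of the following.

(i) They are joined in $\Gamma$ by a path of cost at most $W|x-y|/400$.

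(ii) They lie in the same braid, and $|x-y|\ge h$.

*Proof:* Suppose their arms have no common endpoint. Braiding moves a point of either arm by $o(\alpha\Lambda)$, and it at most doubles costs. Lemma 4 then gives (i) for large $K$.

Suppose the arms are distinct and meet at $z$. Then $x$ and $y$ lie in cones of slope $1/4$ around different axis directions from $z$. So $|x-z|+|y-z|\le2|x-y|$. By (3), some path between them costs at most $4w_{\max}|x-y|$, which gives (i).

On one unbraided arm, or on equal or touching steps of a braid, the cost is at most $w_{\max}|x-y|$. All other pairs of steps in a braid are at least $h$ apart. ∎

### C. Passage Times

A *segment* is a braid step or an unbraided arm. Its endpoints are *junctions*. By the estimates above, segments that do not touch are at least $L^{1/5}$ apart.

For a segment $e$ of length $r$, take the rectangle $[2\rho,r-2\rho]\times[-\rho,\rho]$ in coordinates along $e$. Let $X_e$ be the least time of a path that joins its two short sides inside it. The rectangles are disjoint, and each meets $\Gamma$ only in its own segment. So the $X_e$ are independent, and the law of $X_e$ depends only on the length and weight of $e$. Moreover,
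$$X_e\text{ is a }CW\sqrt{r\rho}\text{-Lipschitz function of the clocks.}\tag{4}$$

Let $\theta$ be the shortest-path metric on junctions in which segment $e$ has length $X_e$. The *delay* of an arm or wire is the $\theta$-distance between its ends.

We can now choose the riser weights. The mean delay of a wire is continuous in its riser weight. At weight 1 it is at most $4L$. At the largest allowed weight it is at least $200L/30$, by Lemma 1. We choose each riser weight so that **every wire has mean delay $5L$**.

**Lemma 6:** The delay of a braided arm has variance at most $L^{1-100\beta}$.

*Proof:* Let $Z_i$ be the delay across $Q_i$, minus its mean. By (4) and Fact 1, $\|Z_0\|_4\le\sigma_0:=CW\sqrt{h\rho}$. Put $\sigma_i=(0.9\sqrt k)^i\sigma_0$. We show by induction that $\|Z_i\|_2\le\sigma_i$ and $\|Z_i\|_4\le4\sigma_i$.

Let $Y$ be a sum of $k$ independent copies of $Z_i/(\sqrt k\,\sigma_i)$. Then $EY^2\le1$ and $EY^4\le3+256/k\le4$. If $k$ exceeds an absolute constant, $Y$ can be coupled within $0.01$ in $L^2$ to a centered Gaussian of variance at most 1. Indeed, along any sequence of such sums with $k\to\infty$ and convergent variance, Lyapunov's theorem and the fourth-moment bound give convergence to a Gaussian in quadratic Wasserstein distance.

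The two lanes of $Q_{i+1}$ have equal means. So $Z_{i+1}/(\sqrt k\,\sigma_i)$ is the centered version of $\min(Y,Y')$ plus an error, where $Y'$ is an independent copy of $Y$. The error comes from the $10\cdot3^i$ new steps. Its $L^4$ norm is at most $20/\sqrt k$, which is below $0.01$ for large $k$.

The minimum of two independent standard Gaussians has variance $1-1/\pi$. Hence
$$\frac{\|Z_{i+1}\|_2}{\sqrt k\,\sigma_i}\le\sqrt{1-1/\pi}+0.03<0.9,\qquad\frac{\|Z_{i+1}\|_4}{\sqrt k\,\sigma_i}\le2\cdot8^{1/4}+0.01<3.6.$$
This completes the induction.

A braid has at most $L/(k^Jh)$ copies of $Q_J$ in series. Including its straight pieces, its variance is at most $CW^2\rho(0.81^JL+L^{0.9})\le L^{1-100\beta}$. ∎

The next lemma shows that the slow edges provide no useful shortcuts.

**Lemma 7:** With high probability, for every leaf center $s$ and every junction $u$,
$$\theta(s,u)\le T(s,u)\le\theta(s,u)+L^{0.3}.$$

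*Proof:* Assume that the clocks are regular and that $|X_e-EX_e|\le L^{0.41}$ for every braid step. This has high probability by (4) and Fact 1.

A self-avoiding path in $\Gamma$ meets $O(B+\log L)$ arms, each with $O(L^{0.21})$ segments. So it has at most $L^{0.22}$ segments. Consecutive rectangle crossings can be joined in time $O(W\rho)$, by (1). This proves the upper bound.

An *excursion* is a maximal run of edges outside $\Gamma$. It is *long* if it has at least $\rho$ edges. A walk between junctions with no long excursion stays within $\rho/2$ of $\Gamma$. It can pass from the vicinity of one junction to that of another only by crossing rectangles lengthwise. Its time is therefore at least the $\theta$-distance between its ends.

It remains to rule out long excursions on a shortest path from $s$ to $u$. Suppose the first one runs from $x$ to $y$ and has $r$ edges. Then $r\ge\max(\rho,|x-y|)$, and
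$$T(s,y)-T(s,x)\ge Wr/20.\tag{5}$$

In case (i) of Lemma 5, the connecting path has at most five stretches of constant weight. By Lemma 1, its time is at most $Wr/40+50w_{\max}\rho<Wr/20$. This contradicts (5).

In case (ii), let $w$ be the weight of the braid. Let $x',y'$ be endpoints of the steps containing $x,y$. No long excursion precedes $x$, so $\theta(s,x')\le T(s,x)+O(wh)$. The upper bound already proved gives $T(s,y)\le\theta(s,y')+O(wh)$.

Every path in $\Gamma$ from $s$ enters this braid at the same end $z$. Measure $\varphi$ from $z$, and let $\lambda h$ be the mean delay of an ordinary step, so that $\lambda\le w$. Along any self-avoiding path the step fluctuations total at most $L^{0.63}<h$. Thus every junction $v$ of the braid satisfies
$$\theta(s,v)=\theta(s,z)+\lambda\varphi(v)+O(wh).$$
By (3) and $|x-y|\ge h$, we get $T(s,y)-T(s,x)\le Cw|x-y|=o(Wr)$. This again contradicts (5). ∎

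The gate delays are independent and identically distributed. For $v\notin V_0$, write $X(v)$ for the gate delay of the cell containing $v$. Put $\Delta_1=L^{1/2-8\beta}$.

**Theorem 2:** Suppose $W/\log n\to\infty$ and $W\le n^{c_0}$. For the weights above there is a deterministic $\tau\ge10L$ such that, with high probability:

1. If $s,v\notin V_0$ lie in the same district, then $T(s,v)\le L$.
2. If $s,v\notin V_0$ lie in different districts, then $|T(s,v)-\tau-X(s)-X(v)|\le\Delta_1$.
3. Any two gate delays differ by more than $2\Delta_1$.

So an epidemic started outside $V_0$ first fills the cells of its own district. It then fills the other cells one at a time, in increasing order of their gate delays.

*Proof:* Each node of a leaf is within time $O(WL^{1/4})$ of the leaf center. Two leaf centers in one district are joined in $\Gamma$ at cost $O(r_0)=o(L)$. With Lemma 1, this gives the first claim.

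There are $O(L^{40\beta})$ braided arms. By Lemma 6 and Chebyshev's inequality, with high probability all their delays are within $L^{1/2-9\beta}$ of their means. By (4) and Fact 1, the same holds for all unbraided arms other than gates.

A path between leaf centers in different districts consists of two descents of an H-tree, two wires, and some base arms. The base arms contribute $O(Bg_0)$. The rest is $O(\log L)$ arms, two of which are gates. The total mean $\tau$ of the others does not depend on the leaves, because all wires have mean $5L$ and all descents have the same law. Lemma 7 now gives the second claim.

Let $r$ be the gate length. A gate delay is homogeneous of degree one in the $m=O(r\rho)$ clocks of its rectangle. It is therefore their sum times a function of their proportions. The sum has a Gamma distribution and is independent of the proportions. Its logarithm has density at most $C\sqrt m$. So the delay has density at most $C\sqrt{\rho/r}$ on $[r/25,\infty)$, and under regular clocks every gate delay lies in this range. The third claim thus fails with probability at most
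$$CN^2\Delta_1\sqrt{\rho/r}+o(1)\le CL^{-\beta}\sqrt\rho+o(1)=o(1).\qquad∎$$

## V. The Lower Bound

If $\Phi$ is bounded and $qn=o(\Phi)$, then with high probability nobody reports. So only the case $W/\log n\to\infty$ needs an argument.

**Theorem 3:** Fix $\epsilon\in(0,1/4)$. Suppose $W/\log n\to\infty$, $W\le n^{c_0}$ and $qn=o(\Phi)$. Use the weights of Section IV, and let the operator know them.

(a) Let $p\in[\epsilon,1-\epsilon]$ with $pn$ an integer, and observe the epidemic when $|S|=pn$. The total variation distance between its reports and those of a random sickness of level $p$ tends to 0.

(b) Observe the epidemic at any deterministic time $t=t^{(n)}$. Every test satisfies
$$P(\text{output is Epidemic},\ |S|\ge\epsilon n)\le\sup_pP_p(\text{output is Epidemic})+o(1),$$
where $P_p$ denotes a random sickness of level $p$. Moreover, some deterministic time has $P(0.01n\le|S|\le0.99n)\ge1/3$ for large $n$.

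*Proof:* Put $m=qn$. The assumptions and (2) give
$$q|V_0|\to0,\qquad(m+m^2)/N\to0,\qquad m/B=o(\log B).\tag{6}$$

*Reduction to random cells.* With high probability $s\notin V_0$. Condition on $s$, on $X(s)$, and on the unordered gate delays of the $N'=N-N/B$ cells in other districts. The order of those cells is still uniformly random.

In (a), put $j=\lfloor pN\rfloor-N/B$. In (b), let $j$ be the number of those delays that are at most $t-\tau-X(s)$. In both cases, $j$ is determined by the conditioning. The district of the source is uniform and independent of $j$.

Let $S^*$ consist of the cells of that district and the first $j$ other cells. Put $p^*=1/B+j/N$. On the event of Theorem 2, if $|S|\ge\epsilon n$ then
$$|S\triangle S^*|\le C(|V_0|+n/N)\qquad\text{and}\qquad p^*\ge\epsilon/2.$$
By (6), we may replace $S$ by $S^*$ at a cost of $o(1)$ in probability.

Mark each node with probability $q$ in advance, so that the reports are the marked infected nodes. By (6), with high probability the marked nodes lie in distinct cells. Their states outside the source's district are then draws without replacement from $N'$ cells. Replacing these by independent draws costs $O((m+m^2)/N)$.

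So, given $j$, the law of the reports is within $o(1)$ of $\bar P=B^{-1}\sum_iP^{(i)}$. Under $P^{(i)}$, the nodes outside $V_0$ report independently, with probability $q$ in district $i$ and $qj/N'$ elsewhere.

*The source's district cannot be found.* Suppose $p^*\ge\epsilon/2$. Let $Q$ be the product law on $V\setminus V_0$ with the average rate $\pi=qp^*$. Let $f_i(v)$ be the rate of $v$ under $P^{(i)}$, minus $\pi$. Then
$$1+\chi^2(\bar P\,\|\,Q)=\frac1{B^2}\sum_{i,i'}\prod_v\Big(1+\frac{f_i(v)f_{i'}(v)}{\pi(1-\pi)}\Big)\le\frac1{B^2}\sum_{i,i'}\exp\frac{\langle f_i,f_{i'}\rangle}{\pi(1-\pi)}.$$
We have $\sum_if_i=0$, and all inner products with $i\ne i'$ are equal. They are therefore nonpositive. Also $\langle f_i,f_i\rangle\le q^2n/B$. By (6),
$$\chi^2(\bar P\,\|\,Q)\le B^{-1}\exp\big(4m/(\epsilon B)\big)\to0,$$
uniformly in $j$.

The law $Q$ is within $q|V_0|$ of $P_{p^*}$. In (a), $|p^*-p|\le1/N$, so changing $p^*$ to $p$ costs at most $m/N$. This proves (a). Averaging over $j$ proves the inequality in (b).

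*A time with an intermediate infection size.* Let $X,X'$ be independent gate delays with distribution function $F$. Choose $x$ with $P(X+X'\le x)=1/2$, and put $t=\tau+x$. By Theorem 2 and Chebyshev's inequality, $|S|/n-F(x-X(s))\to0$ in probability.

Let $a_+=P(F(x-X)>0.98)$ and $a_-=P(F(x-X)<0.02)$. Since $F(x-X)$ has mean $1/2$, both are at most $0.511$. Consider the event that $X$ is of the first kind and $X'$ is of the second. Splitting it according to whether $X+X'\le x$ gives
$$a_+a_-\le0.02(a_++a_-)\le0.02.$$
Hence $a_++a_-\le0.511+\sqrt{0.02}<2/3$, which proves the last assertion. ∎

To compare the two bounds, suppose $M=o(\Phi)$ and choose $q$ with $M\ll qn\ll\Phi$. An infection of linear size then produces at least $M$ reports with high probability. For $\epsilon\le0.01$, Theorem 3(b) shows that no test can meet the guarantees of Theorem 1 with this $M$, even at a deterministic time.

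## VI. Conclusion

For large infections on the square grid, with known weights in $[1,W]$ and $W\le n^{c_0}$, the locations of $\Theta(\Phi)$ reports are necessary and sufficient in the worst case. Heterogeneity has no cost up to $W$ of order $\log n$. Beyond that point, the weights alone can make an epidemic between nearest neighbors look like random sickness to a growing number of reports.

We have not optimized $c_0$. The order for larger $W$ remains open. So does the problem in higher dimensions, where Lemma 2 and the bound on VC-dimension are unavailable.
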